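# The Price of a Unified Perturbation: Tight Worst-Case Bounds for Implicit Data Synthesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Outlier exposure can be protected against the mismatch between auxiliary and real out-of-distribution (OOD) data by training on the worst distribution in a Wasserstein ball. W-DOE makes this search cheap by applying one *unified* weight perturbation to all outliers, yet its guarantee concerns the exact search. We determine the worst-case price of this substitution for minimizers of the population objective, with the MaxLogit detection error and a squared transport cost on the logits. Suppose that there are $c$ classes and that some model has error at most $\varepsilon\le 1/c$ over the ball. With a suitable penalty, a per-sample search attains $2\varepsilon$, and a unified perturbation attains $O(\sqrt{c\varepsilon})$ even if it moves only the output biases. We prove that no penalty improves this order for convolutional networks with average pooling and a linear head, at any width and depth, if the square receptive field is at least $2\times2$ and smaller than the image. We further classify all patterns of receptive fields. For fixed $c$, independent input sites, and sufficiently expressive perturbations, the optimal exponent of $\varepsilon$ is $N/(2N-1)$ if the $N$ maximal receptive fields form an acyclic hypergraph, and $1/2$ otherwise.**

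***Index Terms*—Out-of-distribution detection, outlier exposure, weight perturbation, lower bounds.**

## I. Introduction

A CLASSIFIER deployed in the open world will meet inputs that belong to none of its classes. Out-of-distribution (OOD) detection asks it to reject such inputs while still labeling in-distribution (ID) data correctly. *Post-hoc* methods derive a score from a fixed model [1], [2]. *Fine-tuning* methods, notably *outlier exposure* (OE) [3], also train the model on auxiliary OOD data.

Since real outliers differ from auxiliary ones, recent works train against every distribution in a Wasserstein ball around the auxiliary data. DAL [4] searches this ball by perturbing the embedding of each sample separately. W-DOE [5], which extends DOE [6], uses *implicit data synthesis* (IDS): it perturbs the weights and penalizes the resulting change in the embedding. To keep the cost low, all outliers share a single *unified* perturbation [5, Eq. (10)].

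Two results support this design. Deeper networks can induce larger distribution shifts [5, Proposition 1], and training against the whole ball competes with the best robust model [5, Theorem 5]. However, neither says that a unified perturbation finds the worst case. Two questions remain: (a) how much of the guarantee survives, and (b) whether wider or deeper networks recover the rest.

For the first question, we study the population objective with the MaxLogit detection error and a squared cost on the logits. If the best robust error is at most $\varepsilon$, a suitably penalized unified perturbation guarantees $\varepsilon+2\sqrt{c\varepsilon}$, where $c$ is the number of classes (cf., Theorem 1). The proof uses only the output biases.

For the second question, the answer depends on how the receptive fields overlap. For sliding windows smaller than the image, perturbing every layer of an arbitrarily large network improves this guarantee by at most a constant factor (cf., Theorem 2). The Wasserstein adversary pays to move only the few outliers near the threshold. A unified perturbation must first locate them, and they can be hidden from every receptive field.

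Our contributions are as follows:

- *Lower Bound:* We construct data, with $O(c)$ input channels, on which every near-minimizer of the unified objective has error $\Omega(\sqrt{c\varepsilon})$ under the above sliding windows, for $\varepsilon\le1/c$. This holds for every penalty and every class of 1-Lipschitz models containing two explicit shallow networks.
- *Classification:* For independent sites and expressive perturbations, we find the optimal exponent of $\varepsilon$ for every pattern of receptive fields (cf., Table I).
- *Rare Events:* We show that rare upper-tail events of sums of local functions of independent variables can always be covered by rare local events exactly when the pattern is acyclic.

Difference from previous works:

- *Robust Training:* The guarantees of [4], [5], [7] concern adversaries that move each sample separately. Shared and per-sample weight perturbations are known to induce different notions of sharpness [8], [9]. We know of no earlier matching bounds on the Wasserstein-robust error that results from sharing.
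- *Locality:* Limitations of sums of local functions go back to Minsky and Papert [10]. Acyclicity characterizes when local consistency implies global consistency [11], [12], [13], and we use the same obstructions as that literature. Localization of upper tails is studied in [14] for polynomials with nonnegative coefficients, whereas our summands are arbitrary.

## II. Preliminary

An input $\mathbf x=(\mathbf x_v)_{v\in V}$ holds a vector of channels at each site of a finite set $V$. A model $\mathbf f=\mathbf f(\cdot;\mathbf w)$ from a class $\mathcal F$ outputs logits $f^1,\ldots,f^c$, with $c\ge2$. We write $D_{\rm I}$, $D_{\rm A}$, and $D_{\rm O}$ for the labeled ID, auxiliary OOD, and real OOD distributions. Norms are Euclidean, functions are Borel, and $\mathbf e_j$ is the $j$-th unit vector of $\mathbb R^c$. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to $D_{\rm A}$.

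### A. OOD Scoring

Following [5], we use the MaxLogit score [2], with the threshold absorbed into the biases. The losses are

$$\ell_{\rm OOD}(\mathbf z)=\mathbb 1\{\max\nolimits_j z^j\ge0\},\qquad \ell_{\rm ID}(\mathbf z,y)=1-\mathbb 1\{z^y\ge0,\ z^y>\max\nolimits_{j\ne y}z^j\}.$$

Their expectations under $D_{\rm O}$ and $D_{\rm I}$ are $R_{\rm O}(\mathbf f)$ and $R_{\rm I}(\mathbf f)$, respectively.

### B. Learning Objectives

Let $\mathtt{WD}$ be the 2-Wasserstein distance, which corresponds to the squared penalty in [5, Algorithm 1].

*Definition 1 (Robust Error):* For $\rho>0$, let $W(\mathbf f)$ be the supremum of $\mathbb E_{\mathbf z\sim\nu}\ell_{\rm OOD}(\mathbf z)$ over all $\nu$ within $\mathtt{WD}$-distance $\rho$ of the law of $\mathbf f(\mathbf x)$, $\mathbf x\sim D_{\rm A}$. The robust error is $R_{\rm W}(\mathbf f)=R_{\rm I}(\mathbf f)+W(\mathbf f)$.

If $\mathbf f$ is 1-Lipschitz and $\mathtt{WD}(D_{\rm O},D_{\rm A})\le\rho$, then $R_{\rm I}+R_{\rm O}\le R_{\rm W}$. We prove upper bounds on the larger quantity and lower bounds on the smaller one.

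*Definition 2 (Unified Objective):* Let $\mathcal P(\mathbf f)$ be the set of output changes $\mathbf d=\mathbf f(\cdot;\mathbf w+\lambda\mathbf p)-\mathbf f(\cdot;\mathbf w)$ produced by the allowed weight perturbations. For $\alpha,\gamma>0$, define

$$U(\mathbf f)=\sup_{\mathbf d\in\mathcal P(\mathbf f)}\mathbb E\left[\ell_{\rm OOD}(\mathbf f+\mathbf d)-\gamma\|\mathbf d\|^2\right],\qquad R_{\rm U}(\mathbf f)=R_{\rm I}(\mathbf f)+\alpha U(\mathbf f).$$

We assume throughout that the output biases can be perturbed. Hence $\mathcal P(\mathbf f)$ contains all constants, and $U\ge0$.

*Remark 1:* Definition 2 isolates the effect of sharing the perturbation. We take the logits as the embedding and solve the inner problem exactly, using the loss itself in place of the gradient-norm estimate of regret in [5]. Regret equals risk once $\mathcal F$ contains a model that rejects everything, which our results allow. We do not treat the cross-entropy and KL training losses. They are unchanged when a common function is added to all logits, so by themselves they do not control MaxLogit.

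## III. Receptive Fields

Let $\mathcal S=\{S_1,\ldots,S_N\}$ be a family of *windows* covering $V$, none of which contains another.

*Definition 3 (Locality):* A function is *local* if it has the form $\sum_i h_i(\mathbf x_{S_i})$. The perturbations of $\mathbf f$ are *local* if every $\mathbf d\in\mathcal P(\mathbf f)$ is local. They are *rich* if the $L^2(D_{\rm A})$-closure of $\mathcal P(\mathbf f)$ contains every bounded $\mathbb R^c$-valued function of a single window.

Suppose that a network ends with average pooling and a linear head, and that each pooled feature depends on one window. Then its logits and perturbations are local, whatever its width, depth, activations, and weights. Richness holds, for example, if arbitrarily many spare ReLU units with unshared weights are available on each window.

*Definition 4 (Acyclicity):* The family $\mathcal S$ is *acyclic* if it can be ordered so that, for each $i\ge2$, the set $T_i=S_i\cap(S_1\cup\cdots\cup S_{i-1})$ lies in some $S_{i'}$ with $i'<i$. Otherwise it is *cyclic*. We put

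$$a=1-1/N\ \text{ if }\mathcal S\text{ is acyclic},\qquad a=1\ \text{ if }\mathcal S\text{ is cyclic}.$$

Join two sites when they share a window. By [12], $\mathcal S$ is cyclic if and only if this graph has a chordless cycle of length at least four or a clique contained in no window.

*Remark 2:* Disjoint patches and sliding windows on a sequence are acyclic. The $k\times k$ sliding windows on an $n\times n$ image are cyclic whenever $2\le k<n$. Indeed, two pixels are joined when their $\ell_\infty$-distance is less than $k$, so $(1,2),(2,1),(k+1,2),(2,k+1)$ form a chordless cycle.

## IV. The Price of a Unified Perturbation

We state the results here and defer their proofs to Section V.

### A. Upper Bounds

**Theorem 1:** Let $\varepsilon>0$, and suppose that $R_{\rm W}(\mathbf f^*)\le\varepsilon$ for some $\mathbf f^*\in\mathcal F$. Take $\alpha=1$ and $\gamma=\varepsilon/\rho^2$. Let $\widehat{\mathbf f}\in\mathcal F$ satisfy $R_{\rm U}(\widehat{\mathbf f})\le R_{\rm U}(\mathbf f^*)$, as every minimizer does.

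(a) For any architecture and any distributions,
$$R_{\rm W}(\widehat{\mathbf f})\le\varepsilon+2\sqrt{c\varepsilon}.$$

(b) Suppose that $\mathcal S$ is acyclic with $N\ge2$, the sites are independent under $D_{\rm A}$, and $\widehat{\mathbf f}$ is local with rich perturbations. Then
$$R_{\rm W}(\widehat{\mathbf f})\le(2Nc+1)\varepsilon+2\,(2Nc^a\varepsilon)^{1/(1+a)}.$$

(c) If $N=1$ and the perturbations are rich, which includes the per-sample search, then $R_{\rm W}(\widehat{\mathbf f})\le2\varepsilon$.

### B. Lower Bounds

**Theorem 2:** For every $\mathcal S$ with $N\ge2$, there is a constant $K\ge1$ with the following property. Let $c\ge2$, $\rho>0$, and $0<\varepsilon\le c^{-a}$. There exist finitely supported distributions $D_{\rm I},D_{\rm A},D_{\rm O}$ with $O_{\mathcal S}(c)$ channels, and local 1-Lipschitz ReLU networks $\mathbf f_+,\mathbf f_-$ with one hidden layer, such that:

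(a) The sites are independent under $D_{\rm A}$, $\mathtt{WD}(D_{\rm O},D_{\rm A})\le\rho$, and $R_{\rm W}(\mathbf f_+)\le\varepsilon$.

(b) Let $\mathcal F\supseteq\{\mathbf f_+,\mathbf f_-\}$ be any class of 1-Lipschitz models with local perturbations. For every $\gamma>0$ and $\alpha\in(0,1]$, every $\widehat{\mathbf f}\in\mathcal F$ with $R_{\rm U}(\widehat{\mathbf f})\le\inf_{\mathcal F}R_{\rm U}+\varepsilon/8$ satisfies
$$R_{\rm I}(\widehat{\mathbf f})+R_{\rm O}(\widehat{\mathbf f})\ge\frac{(c^a\varepsilon)^{1/(1+a)}}{100K^2}.$$
If $\mathcal F=\{\mathbf f_+,\mathbf f_-\}$, this holds for every $\alpha>0$.

For the image windows of Remark 2, one can take $K=64$, and $\mathbf f_\pm$ can be convolutional with shared weights.

Table I combines the two theorems. Its second row uses $c\varepsilon\le(c^a\varepsilon)^{1/(1+a)}$, which holds for $\varepsilon\le c^{-2}$ because $a\ge1/2$.

TABLE I
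OPTIMAL WORST-CASE GUARANTEES, UP TO CONSTANTS DEPENDING ON $\mathcal S$

| Windows | Conditions | Guarantee |
|---|---|---|
| One global window | Rich perturbations | $\varepsilon$ |
| Acyclic, $N\ge2$ | Rich perturbations, independent sites, $\varepsilon\le c^{-2}$ | $c^{\frac{N-1}{2N-1}}\varepsilon^{\frac N{2N-1}}$ |
| Cyclic | $\varepsilon\le1/c$ | $\sqrt{c\varepsilon}$ |

*Remark 3:* For image windows and $\varepsilon=1/c$, the best robust error tends to zero as $c$ grows. The error of the learned model nevertheless stays above an absolute constant, even with unlimited data and windows of side $n-1$. Thus the larger shifts in [5, Proposition 1] do not improve the order of the guarantee in this setting.

A global receptive field does not help if the perturbations have bounded curvature, as with smooth activations and bounded weights.

**Proposition 1:** Let $H\ge0$, $c\ge2$, and $0<\varepsilon\le1/c$. For all sufficiently small $\rho$, the conclusions of Theorem 2 hold with $a=1$, $K=80$, and affine $\mathbf f_\pm$, when locality is replaced by the following assumption: each coordinate of every $\mathbf d\in\mathcal P(\mathbf f_-)$ has an $H$-Lipschitz gradient on the convex hull of the support of $D_{\rm A}$.

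## V. Theoretical Analysis

### A. Locating Rare Events

We first record two standard properties of the Wasserstein ball.

**Lemma 1:** For every $\mathbf f$ and $r>0$,
$$W(\mathbf f)\le\rho^2/r^2+\mathbb P(\max\nolimits_j f^j\ge-r).\tag{1}$$
Moreover, $U(\mathbf f)\le W(\mathbf f)$ whenever $\gamma\rho^2\ge W(\mathbf f)$.

*Proof:* A point with $\max_jf^j<-r$ must move by more than $r$ to be accepted, so (1) follows from Markov's inequality.

Next, let $\mathbb E\|\mathbf d\|^2=t\rho^2<\infty$. If $t\le1$, the law of $\mathbf f+\mathbf d$ lies in the ball. If $t>1$, the ball contains the mixture of the laws of $\mathbf f+\mathbf d$ and $\mathbf f$ with weights $1/t$ and $1-1/t$. Then $\mathbb E\ell_{\rm OOD}(\mathbf f+\mathbf d)\le tW(\mathbf f)\le\gamma\mathbb E\|\mathbf d\|^2$. In both cases, the penalized value is at most $W(\mathbf f)$. □

The next proof follows the elimination scheme of nonserial dynamic programming [15], with a quantile in place of the maximum.

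**Lemma 2:** Let $\mathcal S$ be acyclic, the sites independent, and $g$ a real local function. If $\beta>\mathbb P(g\ge0)^{1/N}$, then $\{g\ge0\}\subseteq B_1\cup\cdots\cup B_N$, where $B_i$ depends only on $\mathbf x_{S_i}$ and $\mathbb P(B_i)\le\beta$.

*Proof:* We may assume $\beta<1$. Order the windows as in Definition 4, set $T_1=\emptyset$, and write $g=\sum_ih_i(\mathbf x_{S_i})$. For $i=N,\ldots,1$ in turn, define
$$\tau_i(\mathbf x_{T_i})=\inf\{t:\mathbb P(h_i>t\mid\mathbf x_{T_i})\le\beta\},\qquad g_i=h_i-\tau_i,$$
and, if $i\ge2$, add $\tau_i$ to $h_{i'}$. This is allowed because $T_i\subseteq S_{i'}$. The function $\tau_i$ is finite, and it is Borel because $\{\tau_i\le t\}=\{\mathbb P(h_i>t\mid\mathbf x_{T_i})\le\beta\}$.

At the end, $g=\tau_1+\sum_ig_i$ with $\tau_1$ a constant, and
$$\mathbb P(g_i>0\mid\mathbf x_{T_i})\le\beta\le\mathbb P(g_i\ge0\mid\mathbf x_{T_i}).$$
Reveal the independent blocks $\mathbf x_{S_i\setminus T_i}$ in increasing order. The second inequality gives
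$$\mathbb P(g_i\ge0\text{ for all }i)\ge\beta^N>\mathbb P(g\ge0),$$
which forces $\tau_1<0$. Therefore, $g\ge0$ implies $g_i>0$ for some $i$, and we take $B_i=\{g_i>0\}$. □

*Proof of Theorem 1:* By Lemma 1, $R_{\rm U}(\mathbf f^*)\le\varepsilon$. Writing $\mathbf f=\widehat{\mathbf f}$, we obtain $R_{\rm I}(\mathbf f)+U(\mathbf f)\le\varepsilon$. For $r>0$, let $s=\rho^2/r^2$, so that $\gamma r^2=\varepsilon/s$.

For (a), the constant perturbation $(r,\ldots,r)$ gives $\mathbb P(\max_jf^j\ge-r)\le U(\mathbf f)+c\varepsilon/s$. By (1), $R_{\rm W}(\mathbf f)\le\varepsilon+s+c\varepsilon/s$. Choose $s=\sqrt{c\varepsilon}$.

Convergence in $L^2$ implies convergence in probability. Hence, under richness, every bounded function $\mathbf d$ of one window satisfies
$$U(\mathbf f)\ge\mathbb P\big(\max\nolimits_j(f^j+d^j)>0\big)-\gamma\mathbb E\|\mathbf d\|^2.\tag{2}$$

For (b), let $p_j=\mathbb P(f^j\ge-r)$ and apply Lemma 2 to $f^j+r$. Some $B_i$ meets $\{f^j\ge-r\}$ in probability at least $p_j/N$. Use $\mathbf d=r'\mathbb 1_{B_i}\mathbf e_j$ in (2), and let $r'\downarrow r$ and $\beta\downarrow p_j^{1/N}$. We obtain
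$$p_j/N\le\varepsilon+(\varepsilon/s)p_j^{1/N},\qquad\text{so}\qquad p_j\le\max\{2N\varepsilon,(2N\varepsilon/s)^{1/a}\}.$$
A union bound in (1) gives $R_{\rm W}(\mathbf f)\le\varepsilon+s+2Nc\varepsilon+c(2N\varepsilon/s)^{1/a}$. The last term equals $s$ when $s^{1+a}=2Nc^a\varepsilon$.

For (c), let $m=(-\max_jf^j)_+$. Every $\mathbf z$ satisfies $\ell_{\rm OOD}(\mathbf z)-\gamma\|\mathbf z-\mathbf f\|^2\le(1-\gamma m^2)_+$, so $W(\mathbf f)\le\varepsilon+\mathbb E(1-\gamma m^2)_+$. In (2), raise a largest logit by $m+\theta$ on $\{\gamma m^2<1\}$, and let $\theta\downarrow0$. This gives $\mathbb E(1-\gamma m^2)_+\le U(\mathbf f)$, and the claim follows. □

### B. Hiding Rare Events

We now construct rare events on which local functions cannot concentrate. The cycle example belongs to a known family: positive semidefinite forms on nonchordal graphs that are not sums of such forms on cliques [16].

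**Lemma 3:** For every $\mathcal S$ with $N\ge2$, there is $K\ge1$ such that the following holds for every $\pi_0\in(0,1]$. There are a family $\boldsymbol\xi$ of $O_{\mathcal S}(1)$ independent, finitely supported integer variables, each attached to a site, and a local quadratic polynomial $Q(\boldsymbol\xi)$ with nonnegative integer values. The event $Z=\{Q=0\}$ has probability $\pi\in[\pi_0/K,\pi_0]$, and
$$\mathbb E[g^2\mathbb 1_Z]\le K\pi^a\,\mathbb E[g^2]\quad\text{for every local }g(\boldsymbol\xi).\tag{3}$$
If the graph of Section III has a chordless 4-cycle, one can take $K=64$.

*Proof:* All variables are uniform on $\{0,\ldots,M-1\}$. In each of three cases, we identify $G$ groups of variables such that every local function is a sum of functions of single groups, and
$$M^{-t}/K_0\le\pi\le M^{-t},\qquad\mathbb P(Z\mid\text{any one group})\le K_0\pi^a,\tag{4}$$
where $G,t,K_0$ depend only on $\mathcal S$.

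*Case 1: A chordless cycle $v_0,\ldots,v_{l-1}$ with $l\ge4$.* Attach $\xi_i$ to $v_i$, and let
$$Q=\sum_{i=1}^{l-2}(\xi_{i+1}-\xi_i-\xi_0)^2=\sum_{i=1}^{l-2}(\xi_{i+1}-\xi_i)^2-2\xi_0(\xi_{l-1}-\xi_1)+(l-2)\xi_0^2.$$
The second expression couples only neighbors on the cycle, so $Q$ is local. The event $Z$ says that $\xi_1,\ldots,\xi_{l-1}$ is an arithmetic progression with difference $\xi_0$.

A window contains at most two sites of the cycle, and these are neighbors. The groups are therefore the $l$ neighboring pairs. On $Z$, any such pair determines all variables, so $\mathbb P(Z\mid\text{pair})\le M^{-(l-2)}$. Every choice of $\xi_0,\xi_1<M/l$ extends to a point of $Z$, so $\pi\ge l^{-2}M^{-(l-2)}$. This proves (4) with $G=l$, $t=l-2$, and $K_0=l^2$.

*Case 2: A clique $T$ contained in no window.* Let $Q=(\sum_{v\in T}\xi_v-b)^2$, where $b$ is a most likely value of the sum. It is local because any two sites of $T$ share a window. The sum takes at most $|T|M$ values, so $\pi\ge1/(|T|M)$. Each window misses a site of $T$, so $\mathbb P(Z\mid\text{window})\le1/M$. Thus (4) holds with $G=N$, $t=1$, and $K_0=|T|$.

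*Case 3: An acyclic family.* Attach a variable $\xi_{v,S}$ to $v$ for every $v\in S\in\mathcal S$. Let $Q=\sum_S(\sum_{v\in S}\xi_{v,S}-b_S)^2$, with $b_S$ a most likely value of the inner sum. Then $(|V|M)^{-N}\le\pi\le M^{-N}$. Each window misses a site of every other window, so $\mathbb P(Z\mid\text{window})\le M^{-(N-1)}=(M^{-N})^a$. Thus (4) holds with $G=t=N$ and $K_0=|V|^N$.

These cases are exhaustive by [12]. Taking $M=\lceil\pi_0^{-1/t}\rceil$ gives $\pi_0/(2^tK_0)\le\pi\le\pi_0$.

Finally, consider the orthogonal decomposition of a local $g$ into components indexed by sets of variables [17]. A component vanishes unless its index set lies in a group. Assigning each remaining component to one such group gives $g=\sum_{i=1}^Gg_i$, where the $g_i$ are orthogonal and $g_i$ depends only on group $i$. By Cauchy–Schwarz and (4),
$$\mathbb E[g^2\mathbb 1_Z]\le G\sum_i\mathbb E[g_i^2\mathbb 1_Z]\le GK_0\pi^a\sum_i\mathbb E[g_i^2]=GK_0\pi^a\mathbb E[g^2].$$
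We take $K=K_0\max\{2^t,G\}$, which equals $64$ in Case 1 with $l=4$. □

*Remark 4:* Lemmas 2 and 3 characterize acyclicity. For cyclic $\mathcal S$, (3) gives $\mathbb P(B\mid Z)\le K\mathbb P(B)$ for each event $B$ of one window. Any cover of $Z$ by $N$ such events must then include one of probability at least $1/(NK)$, however rare $Z$ is.

### C. Hard Instances

*Proof of Theorem 2:* Multiplying inputs and logits by a common positive factor preserves the losses, locality, and Lipschitz constants, and only rescales $\rho$ and $\gamma$. We may therefore assume $\rho^2=\eta:=\varepsilon/2$.

*Step 1: The distributions.* Put $q_0=(c^a\varepsilon)^{1/(1+a)}\le1$. Apply Lemma 3 with $\pi_0=q_0/(16Kc)$, and let $u=(2K\pi^a)^{1/2}$. Take independent copies $\boldsymbol\xi^2,\ldots,\boldsymbol\xi^c$, with events $Z_2,\ldots,Z_c$.

An auxiliary input stores each variable, multiplied by a large constant $\Lambda$, at its site in a channel of its own. There are $c$ additional channels, and all remaining entries are zero. The sites are independent. Let $\mathbf b_j$ be a unit vector that is constant on the $j$-th additional channel and zero elsewhere.

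Let $Z_*=\bigcup_jZ_j$ and $q=\mathbb P(Z_*)=1-(1-\pi)^{c-1}$. Since $c\pi\le1/16$, the Bonferroni inequalities give
$$q_0/(64K^2)\le c\pi/4\le q\le c\pi\le1/2.\tag{5}$$
On $Z_*$, let $J(\mathbf x)$ be the least $j$ with $\mathbf x\in Z_j$, and put $\sigma(\mathbf x)=\mathbf x+2u\mathbf b_{J(\mathbf x)}$. Elsewhere, put $\sigma(\mathbf x)=\mathbf x$. Define $D_{\rm O}$ as the law of $\sigma(\mathbf x)$. Then
$$\mathtt{WD}(D_{\rm O},D_{\rm A})^2\le4u^2q\le8Kc\,\pi_0^{1+a}=\frac{8K\varepsilon}{(16K)^{1+a}}<\rho^2.$$
The ID distribution has two components:

- With probability $1-\eta$, it outputs $(\mathbf x+\mathbf b_1,1)$ for $\mathbf x\sim D_{\rm A}$.
- With probability $\eta$, it outputs $(\sigma(\mathbf x),J(\mathbf x))$ for $\mathbf x\sim D_{\rm A}(\cdot\mid Z_*)$.

*Step 2: The two networks.* The polynomial $Q$ is a linear combination of terms $1$, $\xi$, $\xi^2$, and $(\xi+\xi')^2$, where $\xi,\xi'$ share a window. Replace each square by its piecewise linear interpolant on $\{0,\ldots,2M\}$, extended linearly. This gives a local one-hidden-layer ReLU network $\widetilde Q_j(\mathbf x)$. It reads only the channels of $\boldsymbol\xi^j$, equals $Q(\boldsymbol\xi^j)$ on all three supports, and has Lipschitz constant $O(1/\Lambda)$.

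For image windows, we may instead slide each unit over the zero-padded image and sum. Each channel of $\boldsymbol\xi^j$ is zero outside one site, so the other positions contribute a constant on the supports, which the bias removes. Define, for $j\ge2$,
$$f_\pm^1=\langle\mathbf b_1,\mathbf x\rangle-1,\qquad f_+^j=-1,\qquad f_-^j=\tfrac12\langle\mathbf b_j,\mathbf x\rangle-u-2\widetilde Q_j(\mathbf x).$$
Different logits read disjoint channels, so both models are 1-Lipschitz for large $\Lambda$.

The model $\mathbf f_+$ errs only on the second ID component. All its auxiliary logits equal $-1$, so $W(\mathbf f_+)\le\rho^2$ by Markov's inequality. Hence $R_{\rm W}(\mathbf f_+)\le\varepsilon$, proving (a).

*Step 3: The objective of $\mathbf f_-$.* On every ID point, the correct logit of $\mathbf f_-$ is zero and the others are at most $-\min\{1,u\}$. Thus $R_{\rm I}(\mathbf f_-)=0$.

Let $\mathbf d$ be local. We have $\mathbb P(f_-^1+d^1\ge0)\le\mathbb E(d^1)^2$. For $j\ge2$, the auxiliary logit $f_-^j$ equals $-u$ on $Z_j$ and is at most $-2$ elsewhere. Given the other copies, $d^j$ is a local function of $\boldsymbol\xi^j$. Therefore, (3) yields
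$$\mathbb P(Z_j,\ d^j\ge u)\le K\pi^au^{-2}\,\mathbb E(d^j)^2=\tfrac12\mathbb E(d^j)^2,\tag{6}$$
while $\mathbb P(d^j\ge2)\le\frac14\mathbb E(d^j)^2$. A union bound gives $\mathbb E\ell_{\rm OOD}(\mathbf f_-+\mathbf d)\le\min\{1,\mathbb E\|\mathbf d\|^2\}$, and consequently
$$R_{\rm U}(\mathbf f_-)\le\alpha(1-\gamma)_+.\tag{7}$$

*Step 4: All near-minimizers.* Let $\mathbf f\in\mathcal F$ have errors $\mu$ and $\mu'$ on the two ID components. By the Lipschitz condition, $f^1(\mathbf x)+1\ge f^1(\mathbf x+\mathbf b_1)$. The constant perturbation $\mathbf e_1$ thus gives $U(\mathbf f)\ge1-\mu-\gamma$. Together with $U\ge0$, this implies $U(\mathbf f)\ge(1-\gamma)_+-\mu$. For $\alpha\le1$, we obtain
$$R_{\rm U}(\mathbf f)\ge(1-\eta)\mu+\eta\mu'+\alpha(1-\gamma)_+-\alpha\mu\ge\alpha(1-\gamma)_++\eta(\mu'-\mu).\tag{8}$$
Both $\mathbf f_+$ and $\mathbf f_-$ have $\mu=0$, so for them (8) holds for every $\alpha>0$.

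Suppose that $\mathbf f$ is within $\varepsilon/8=\eta/4$ of the infimum. Then (7) and (8) give $\mu'\le\mu+1/4$. Moreover, $D_{\rm O}$ contains the input law of the second ID component with weight $q$, so $R_{\rm O}(\mathbf f)\ge q(1-\mu')$. Since $\eta,q\le1/2$,
$$R_{\rm I}(\mathbf f)+R_{\rm O}(\mathbf f)\ge\mu/2+q(3/4-\mu)\ge3q/4.$$
By (5), this is at least $q_0/(100K^2)$. □

*Remark 5:* Theorem 2 also holds for bounded Lipschitz losses, as assumed in [5]. In the above normalization, let $\omega=\min\{1,u\}/2$ and $\psi(s)=\min\{1,(1+s/\omega)_+\}$. Take
$$\ell_{\rm OOD}=\psi(\max\nolimits_jz^j),\qquad\ell_{\rm ID}=1-\psi\big(\min\{z^y,\ z^y-\max\nolimits_{j\ne y}z^j-\omega\}\big).$$
In Steps 2 and 3, Markov's inequality is replaced by $\psi(d-m)\le d^2/m^2$ for $m\ge2\omega$, and the ID loss still vanishes where required. Step 4 needs only that $\psi$ is nondecreasing and $\psi(z^y)\ge1-\ell_{\rm ID}(\mathbf z,y)$.

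*Proof of Proposition 1:* Repeat the construction with $a=1$, $K=80$, $\pi=\pi_0$, and $\Lambda=4$. In place of Lemma 3, use $Q=\xi$, where $\xi$ takes the values $0,1,2$ with probabilities $\pi,\frac{1-\pi}2,\frac{1-\pi}2$. Both models are then affine, and only (6) needs a new proof.

After rescaling the radius to $\sqrt{\varepsilon/2}$, the curvature bound becomes $H\rho\sqrt{2/\varepsilon}$. Fix the other copies and write $d^j=g(\xi^j)$. For sufficiently small $\rho$,
$$|g(0)-2g(1)+g(2)|\le16H\rho\sqrt{2/\varepsilon}\le u/2.$$
If $g(0)\ge u$, then $2g(1)-g(2)\ge u/2$. Hence $g(1)^2+g(2)^2\ge u^2/20$ and $\mathbb Eg^2\ge u^2/80$. It follows that $\mathbb P(\xi^j=0,\ g\ge u)\le80\pi u^{-2}\mathbb Eg^2$. Averaging over the other copies gives (6). □

## VI. Conclusion

We have determined the worst-case price of sharing one weight perturbation among all outliers, for the population MaxLogit objective with a squared cost on the logits. For cyclic receptive fields, the guarantee degrades from $\varepsilon$ to $\sqrt{c\varepsilon}$, and no width or depth improves on the order obtained from the output biases. With rich perturbations and independent sites, acyclic fields recover part of the loss. A per-sample search, such as that of DAL, avoids it.

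The lower bounds rest on constructed distributions and do not contradict the empirical gains reported in [5]. They leave open the case of fixed-size ReLU networks whose units see the whole input, and they do not describe the stochastic training dynamics.
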